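# Approximation of Well-Posed Evolution Equations: A Self-Stabilization Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned differential operator is usually meant to be integrated in time. For maximally monotone operators, Yosida regularization shows that continuous operators can reproduce the resulting evolution, but most evolution equations are not monotone. We prove that, on an infinite-dimensional separable Hilbert space, a semiflow is the limit of the flows of encoder–decoder networks if and only if it is continuous. One sequence of autonomous networks, acting on the original state space, serves all initial data up to the blow-up time. If there is a global attractor, the approximation is uniform over all time windows, the learned trajectories approach the attractor, and their statistics accumulate only at invariant measures. The networks can also be made to converge to the governing operator in the graph sense.

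## 1 Introduction

Operator learning for an evolution equation $\dot u+A(u)\ni0$ can target either the solution operator or the governing operator $A$. Furuya, Korolev and Yaguchi [10] developed an approximation theory for the second target. Since $A$ is typically unbounded or set-valued, they measure errors between graphs. They show that a maximally monotone $A$ is approximated in this sense by encoder–decoder architectures $A_m$, which depend on the compact set where the error is measured.

Once $A_m$ has been learned, predictions come from solving
$$\dot u+A_m(u)=0. \tag{1}$$
If $A$ and $A_m$ are maximally monotone, graph convergence implies convergence of the solutions [3]. Such operators generate exactly the contraction semigroups [3, 17], which excludes every equation with an instability. This leads to the question:

$$\textbf{Which evolutions can be learned through their governing operator?}$$

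We show that well-posedness, meaning continuous dependence on time and initial data, is the only condition. No differentiability, Lipschitz estimate or convergent numerical scheme is assumed.

The difficulty is that (1) has no memory. It restarts from its current, slightly wrong state at every instant, and continuity does not control the accumulation of these errors. Difference quotients, Galerkin truncation and graph convergence can all fail (Examples 2–4).

One can try to store a clock and a memory in the high modes of $u$, but two obstacles arise. First, the initial contents of these modes belong to the data. Compact sets have arbitrarily slowly decaying tails, so a sequence that serves all compact sets must tolerate every initial state of its memory. Second, the clock must remain small forever, whereas a finite-dimensional flow that preserves a closed ball has a rest point. We overcome both obstacles with a vector field that detects and repairs an inconsistent memory.

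### 1.1 Related works

Approximation theorems for neural differential equations commonly start from a finite-dimensional Lipschitz vector field and use Grönwall's inequality on a finite horizon [8, 9]. Infinite horizons are treated in [13] under incremental stability. In our setting there need not be a continuous vector field to approximate.

Additional state variables make the time-one maps of neural ODEs universal [7, 24], and [4] gives universality results for neural flow operators. There the additional variables are initialized by a lifting map. In [1], convex monotone semigroups are approximated by iterating learned one-step operators. Equation (1), by contrast, has no lifting, readout or external time step. For static continuous operators, a single sequence serving all compact sets was obtained in [11].

General continuous semiflows have a generator theory through their linear action on observables [6], which does not provide vector fields on the state space. Upper semicontinuity of attractors is classical for approximations that satisfy uniform convergence and compactness conditions [12]. Here the approximations and the compactness have to be constructed.

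Our construction borrows three ideas. Simulating iteration by clocked ODEs is due to Branicky [2]. Recovery from an arbitrary initial state is Dijkstra's self-stabilization [5]. Our clock is a variant of the flows with bounded orbits and no rest points of Jones–Yorke [14] and Kuperberg–Reed [19], which are related to Wilson's plug [22].

### 1.2 Contribution

1. **Characterization of the approximable evolutions.** A semiflow is a limit of equations (1) with encoder–decoder architectures $A_m$ if and only if it is well posed (Theorem 1). The sequence does not depend on a compact set or a time horizon.

2. **Approximation for all time.** If there is a global attractor, the same sequence is accurate on all time windows of a given length, however late they begin (Theorem 2). Its long-time statistics accumulate only at invariant measures (Corollary 1).

3. **Size and graph convergence.** A ReLU network for the solution operator can be converted into such a vector field with a number of extra neurons nearly linear in the latent dimension (Corollary 2). Convergence of the evolutions can also be combined with graph convergence (Theorem 3).

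### 1.3 Notation

Let $H$ be a real, separable, infinite-dimensional Hilbert space with a fixed orthonormal basis $(e_i)$. We identify $\mathbb R^N$ with $\operatorname{span}(e_1,\dots,e_N)$ and write $P_N$ for the orthogonal projection onto it. Hilbert and Euclidean norms are written $\|\cdot\|$, and $|\cdot|_\infty$ is the maximum norm.

An operator is closed if its graph is closed. As in [10], $A_m\xrightarrow{g}A$ means that every point of $\operatorname{gph}A$ is a limit of points of $\operatorname{gph}A_m$, and that every subsequential limit of such points lies in $\operatorname{gph}A$. ReLU networks may have skip connections.

## 2 Non-Convergence of Classical Approximations

### 2.1 Well-posed semiflows

**Definition 1 (Semiflow).** Let $X\subset H$ be nonempty, closed and convex. Let $T^*:X\to(0,\infty]$ be lower semicontinuous, and put $\Omega=\{(t,u):u\in X,\ 0\le t<T^*(u)\}$. A *semiflow* is a map $\Omega\ni(t,u)\mapsto S_tu\in X$ such that
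$$S_0u=u,\qquad T^*(S_tu)=T^*(u)-t,\qquad S_sS_tu=S_{s+t}u.$$
It is *well posed* if it is continuous on $\Omega$, and *global* if $T^*\equiv\infty$.

A *global attractor* of a global semiflow is a compact set $\mathcal A\subset X$ with $S_t\mathcal A=\mathcal A$ for all $t$, such that $\sup_{u\in B}\operatorname{dist}(S_tu,\mathcal A)\to0$ as $t\to\infty$ for every bounded $B\subset X$.

**Example 1.** The following generate well-posed semiflows.

- (a) A maximally monotone operator, on the closure of its domain [3].
- (b) A scalar conservation law with smooth flux, through its entropy solutions, on $\{|u|\le1\}\subset L^2(\mathbb T^d)$ [18].
- (c) The Euler equations on divergence-free fields in $H^3(\mathbb T^3)$, up to the maximal existence time [15], and the KdV equation on $H^{-1}(\mathbb R)$ [16].
- (d) The two-dimensional Navier–Stokes, Kuramoto–Sivashinsky and damped sine-Gordon equations, which also have global attractors in their standard settings [21].

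### 2.2 Convergence of evolutions

**Definition 2.** For continuous operators $A_m:H\to H$, we write $A_m\xrightarrow{\rm ev}S$ if the following hold.

- For each $R$ and all large $m$, equation (1) has a solution for every initial value of norm at most $R$, and all such solutions extend to $[0,\infty)$.
- If $m_j\to\infty$, $u_j$ solves (1) with $m=m_j$, $u_j(0)\to u\in X$ and $t_j\to t<T^*(u)$, then $u_j(t_j)\to S_tu$.

This implies uniform convergence on every compact subset of $\Omega$. It also allows the initial data to be perturbed at any vanishing rate.

### 2.3 Three failures

**Example 2 (Difference quotients).** Let $f(a)=\sum_{k\ge1}2^{-k/4}\cos(2^ka)$, and consider the continuous flow
$$S_t(a,b)=\big(a+t,\ b\,e^{f(a+t)-f(a)}\big)$$
on $\mathbb R^2$. The solution of $\dot u=(S_\tau u-u)/\tau$ with $u(0)=(0,1)$ satisfies $\|u(2\pi)\|\to\infty$ as $\tau\to0$.

**Example 3 (Galerkin truncation).** The Fourier–Galerkin truncations of the inviscid Burgers equation conserve the $L^2$ norm, while the entropy solution loses norm after a shock forms. They therefore do not converge to it in $L^2$; see [20].

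**Example 4 (Graph convergence).** The operators $A_m=-m\langle\cdot,e_m\rangle e_m$ satisfy $A_m\xrightarrow{g}0$. The solutions of (1) starting at $\sum_i e_i/i$ diverge at every $t>0$.

Examples 2 and 4 are verified in Appendix A.1.

## 3 Approximation of Well-Posed Evolutions

### 3.1 Encoder–decoder architectures

A class $\mathcal F$ of continuous maps is a *universal approximator* if, for every $p$, it approximates every continuous map $\mathbb R^p\to\mathbb R^p$ uniformly on any given compact set. Fix such a class. An *encoder–decoder architecture* is an operator
$$A_m=D_m\circ\varphi_m\circ E_m,\qquad \varphi_m\in\mathcal F,$$
where $E_m:H\to\mathbb R^{w_m}$ takes the first $w_m$ basis coefficients and $D_m=E_m^*$.

Equation (1) is then an ODE for these coefficients, and the remaining coefficients stay constant. If $\varphi_m$ is not Lipschitz, solutions may be non-unique. Our statements apply to all of them.

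### 3.2 Approximation result

**Theorem 1.** *A semiflow $S$ is well posed if and only if there are encoder–decoder architectures $A_m$ with $A_m\xrightarrow{\rm ev}S$.*

For a chaotic equation, one cannot expect a learned trajectory to stay close forever to the true trajectory with the same initial value. The next theorem says that it nevertheless obeys the correct dynamics at all times. Let $\Pi$ be the nearest-point projection onto $X$.

**Theorem 2.** *Let $S$ be well posed with a global attractor $\mathcal A$. The sequence in Theorem 1 can be chosen so that, for every compact $K\subset X$ and every $T>0$,*
$$\lim_{m\to\infty}\ \sup_{u}\ \sup_{t\ge0}\ \sup_{0\le s\le T}\big\|u(t+s)-S_s\Pi u(t)\big\|=0, \tag{2}$$
$$\lim_{m,t\to\infty}\ \sup_u\ \operatorname{dist}(u(t),\mathcal A)=0. \tag{3}$$
*Here $u$ ranges over the solutions of (1) with $u(0)\in K$, and (3) is a joint limit.*

**Corollary 1.** *In Theorem 2, let $u_m$ solve (1) with $u_m(0)\in K$, and let $\ell_m\to\infty$ at any rate. The measures*
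$$\mu_m=\frac1{\ell_m}\int_0^{\ell_m}\delta_{u_m(t)}\,dt$$
*are tight, and each weak limit point is an $S$-invariant probability measure on $\mathcal A$.*

The next result bounds the size of the vector field in terms of the size of a network for the solution operator.

**Corollary 2.** *Let $S$ be global and well posed. Let $C_m\subset X$ be compact convex sets with $\operatorname{dist}(u,C_m)\to0$ for every $u\in X$, and let $\pi_m$ be the nearest-point projection onto $C_m$. Let $N_m,r_m\ge m$ and $Q_m=[-r_m,r_m]^{N_m}$. Suppose that a ReLU network $G_m:Q_m\times[0,m+3]\to Q_m$ with $W_m$ neurons satisfies*
$$\sup_{v,s}\|G_m(v,s)-S_s\pi_mv\|\le1/m. \tag{4}$$
*Then $A_m\xrightarrow{\rm ev}S$ holds with ReLU networks $\varphi_m$ having*
$$W_m+O\big(N_m\log(r_mN_m)\big)$$
*neurons, with an absolute implied constant. If $S$ has a global attractor, these networks also satisfy (2) and (3).*

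Finally, we return to graph convergence.

**Theorem 3.** *For any closed operator $A$ on $H$, the sequence in Theorems 1 and 2 can be chosen so that also $A_m\xrightarrow{g}A$.*

**Remark 1.** If $A$ is the operator governing $S$, Theorem 3 gives both convergence properties of the Yosida approximation without monotonicity. However, the theorem needs no relation between $A$ and $S$. For unconstrained architectures, the graph limit therefore places no restriction on the limiting dynamics.

### 3.3 A self-stabilizing vector field

All three theorems rest on the following finite-dimensional statement. In the application, $\Gamma(v,\cdot)$ approximates a long orbit segment, $x$ consists of the resolved modes, and $h$ consists of the next $N+4$ modes.

**Proposition 1.** *Let $N\ge0$, $r\ge1$, $T\ge3$, $0<\eta<1$ and $Q=[-r,r]^N$. Let $\Gamma:Q\times[0,T+3]\to Q$ be Lipschitz, with $|\Gamma(v,0)-v|_\infty\le\eta$ for all $v\in Q$. There are $\varepsilon>0$ and a nowhere vanishing Lipschitz vector field $F$ on $\mathbb R^N\times\mathbb R^{N+4}$ with the following property.*

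*Let $(x,h)$ be a locally absolutely continuous curve on $[0,\infty)$ with*
$$|(\dot x,\dot h)-F(x,h)|_\infty\le\varepsilon\ \text{ a.e.},\qquad x(0)\in Q,\qquad\|h(0)\|\le r.$$

*(i) For all $t\ge0$, we have $|x(t)|_\infty\le r+\eta$ and $\|h(t)\|\le\|h(0)\|+\eta$.*

*(ii) There are times $0=t_0<t_1<\cdots$, points $v_k\in Q$ and numbers $s_k\ge0$ such that $s_k+t_{k+1}-t_k\le T+3$ and*
$$|x(t)-\Gamma(v_k,s_k+t-t_k)|_\infty\le5\eta\qquad(t_k\le t\le t_{k+1}).$$
*All but at most four of the intervals $[t_k,t_{k+1}]$ have length at least $T-1$.*

*If $\Gamma$ is a ReLU network with $W$ neurons, then on $\{\|h\|\le r+2\}$ the field $F$ equals a ReLU network with $W+O(N+\log(rT/\eta))$ neurons.*

The variable $h$ stores a starting point and an elapsed time, which an oscillator refreshes once per period $T$. A further scalar, the *watchdog*, advances rapidly whenever the stored data disagree with $x$ or the oscillator is near rest. It reinitializes the memory on crossing an integer. After one complete crossing it is trapped. The watchdog thus moves a bounded distance from wherever it starts, although no ball is invariant.

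The proof is in Appendix A.2. The theorems and corollaries are derived from it in Appendices A.3–A.6.

## 4 Conclusion

Well-posedness characterizes the evolutions that autonomous encoder–decoder equations can approximate. When a global attractor exists, the approximation remains valid on every time window. The following limitations remain.

- (a) The results concern approximation, not training. The vector fields are stiff, and Corollary 2 does not bound their weights.
- (b) The approximants reproduce the given autonomous equation. We claim nothing when a new forcing term is added.
- (c) Statement (3) and Corollary 1 are one-sided. They exclude spurious limiting behaviour but do not select a particular invariant measure.
- (d) The construction uses spare modes. It does not decide whether every continuous semiflow on $\mathbb R^d$ is a limit of Lipschitz flows on the same $\mathbb R^d$.

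## A Proofs

### A.1 Proof of Examples 2 and 4

For Example 2, put $\Delta(a)=f(a+\tau)-f(a)$. This function is bounded uniformly in $\tau$ and has mean zero. Hence
$$\log b(2\pi)=\frac1\tau\int_0^{2\pi}(e^{\Delta}-1)\,da\ge\frac c\tau\int_0^{2\pi}\Delta^2\,da.$$
By Parseval's identity, the frequency $2^k$ with $1\le2^k\tau<2$ contributes at least $c'\tau^{1/2}$ to the last integral. Thus $b(2\pi)\to\infty$.

For Example 4, the range of $A_m$ is orthogonal to $e_1,\dots,e_{m-1}$, so any limit of values of the $A_m$ is zero. Also $A_mP_{m-1}u=0$ and $P_{m-1}u\to u$. This proves graph convergence. The $m$th coefficient of the stated solution is $e^{mt}/m$. ∎

### A.2 Proof of Proposition 1

Extend $\Gamma$ to $\mathbb R^N\times\mathbb R$ by clipping its arguments to $Q\times[0,T+3]$. Let $L$ be its Lipschitz constant for the maximum norms, and put
$$M=2L+2,\qquad\omega=2\pi/T,\qquad C_0=\sqrt N(r+2)+T+38,\qquad R=rC_0/\eta.$$
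We first use unscaled hidden variables $h=(v,s,z,\theta)\in\mathbb R^N\times\mathbb R\times\mathbb R^2\times\mathbb R$, with $\|h(0)\|\le R$.

Let $[y]_a$ denote coordinatewise clipping to $[-a,a]$. Let $\sigma(y)=\min(1,\max(0,y))$ and $\rho=\operatorname{dist}(\theta,\mathbb Z)$. For a small $\tau>0$, consider
$$
\begin{aligned}
\dot x&=\big[(M/\eta)(\Gamma(v,s)-x)\big]_M,\\
\dot v&=\tau^{-5}[x-v]_g,\\
\dot s&=1+\tau^{-5}[-s]_g,\\
\dot z_1&=-\omega z_2+\tau^{-5}[10-z_1]_g,\qquad \dot z_2=\omega z_1,\\
\dot\theta&=\tau^{-1}\big(1-2\min\{\chi,\sigma(8\rho-2)\}\big).
\end{aligned}\tag{5}
$$
The gate $g$ and the consistency test $\chi$ are
$$
\begin{aligned}
g&=\max\Big\{\sigma(2-8\rho),\ \min\big\{\sigma(z_1-2),\,\sigma(2-|z_2|/\tau^2)\big\}\Big\},\\
\chi&=\min\Big\{\sigma\big(4-|x-\Gamma(v,s)|_\infty/\eta\big),\ \sigma(2+s/\tau),\ \sigma(T+2-s),\ \sigma(|z|_\infty-4)\Big\}.
\end{aligned}
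$$
We will use the implications
$$\chi>0\ \Longrightarrow\ |x-\Gamma(v,s)|_\infty<4\eta,\quad-2\tau<s<T+2,\quad\|z\|>4, \tag{6}$$
$$|x-\Gamma(v,s)|_\infty\le3\eta,\quad-\tau\le s\le T+1,\quad\|z\|\ge8\ \Longrightarrow\ \chi=1. \tag{7}$$

The field (5) is Lipschitz and has no zeros. Indeed, $\dot\theta=0$ forces $\rho>1/4$ and $z\ne0$. If also $\dot z_2=0$, then $z_1=0$, so $g=0$ and $\dot z_1\ne0$.

Fix a curve that satisfies (5) with an error of at most $\tau$ in each coordinate. Constants in $O(\cdot)$ may depend on $L,N,r,T,\eta$, but not on $\tau$, the time or the curve. We take $\tau$ sufficiently small throughout. Steps 1–6 are carried out on the maximal initial interval where $\|h\|\le R+C_0+1$. Step 6 shows that this interval is $[0,\infty)$.

**Step 1: Tracking and resets.** We always have $|\dot x|_\infty\le M+1$. Since $\Gamma$ takes values in $Q$, the quantity $|x_i|$ decreases whenever it is at least $r+\eta$. Hence $|x|_\infty\le r+\eta$.

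While $g=0$, each coordinate of $\Gamma(v,s)$ has speed at most $2L<M-\tau$. Consequently
$$\max\{\eta,\ |x-\Gamma(v,s)|_\infty\}\ \text{ is nonincreasing while }g=0. \tag{8}$$

Each of the quantities $y=v_i-x_i$, $y=s$ and $y=z_1-10$ satisfies
$$\dot y=-\tau^{-5}[y]_g+O(1).$$
Call a time a *reset* if all of them have modulus at most $\tau$. When $g=1$ and $|y|\ge\tau$, the modulus $|y|$ decreases at rate at least $\tau^{-4}/2$. Since $y=O(1)$, every interval of length $\tau^3$ on which $g=1$ ends with a reset.

Call a time *fresh* if it follows a reset by at most $2\tau$. Whatever the value of $g$, each $|y|$ grows at rate at most $O(1)$, and $\dot s>0$ when $s\le0$. Moreover, $|x-\Gamma(x,0)|_\infty\le2\eta$. At a fresh time we therefore have
$$|x-\Gamma(v,s)|_\infty\le3\eta,\qquad-\tau\le s\le O(\tau),\qquad z_1=10+O(\tau). \tag{9}$$

**Step 2: Passages of the watchdog.** A *passage* is a connected component of $\{t:\rho\le1/4\}$. Near this set $\theta$ is increasing, and on it $\dot\theta=\tau^{-1}+O(\tau)$. So a passage lasts at most $\tau$.

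A passage that does not contain time $0$ is called *complete*. During it, $\theta$ crosses $[j-\frac14,j+\frac14]$ for some integer $j$, and $g=1$ for a time at least $\tau/8$. Hence it contains a reset, and its end is fresh.

If $\chi=0$ throughout an interval of length $2\tau$, then $\theta$ increases by more than $1$. It follows that
$$\text{every interval of length }2\tau\text{ without a passage contains a time with }\chi>0. \tag{10}$$

**Step 3: Ticks of the oscillator.** Suppose $\|z(a)\|\ge4$, and consider an interval starting at $a$ with no passage in its interior. On it, $g$ vanishes unless $z$ lies in
$$Z=\{z_1\ge2,\ |z_2|\le2\tau^2\}.$$
Call each visit to $Z$ a *tick*.

In $Z$ the gate moves the positive coordinate $z_1$ toward $10$. Thus $\frac d{dt}\|z\|\ge-2\tau$ whenever $\|z\|<10$. As long as $\|z\|\ge7/2$, we have the following.

- Outside $Z$, the argument of $z$ increases at rate $\omega+O(\tau)$.
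- Inside $Z$, we have $z_1>3$, and $\dot z_2$ lies between two positive constants. So a tick lasts $O(\tau^2)$.
- A *complete* tick, which crosses $Z$ from bottom to top, has $g=1$ for a time at least $\tau^3$. It ends at a fresh time, with $\|z\|=10+O(\tau)$.

The norm of $z$ can drop below $\min\{\|z(a)\|,10\}$ by only $O(\tau)$ before the first complete tick, and each complete tick restores it. By induction over revolutions,
$$\|z\|\ge\min\{\|z(a)\|,10\}-O(\tau)$$
on the whole interval. Unless the interval ends earlier, a complete tick occurs by time $a+T+O(\tau)$, and consecutive ticks are separated by $T+O(\tau)$.

**Step 4: There is at most one complete passage.** Let a complete passage end at time $a$, with $\theta(a)=j+\frac14$. By (9), Step 3 applies from $a$ until the next passage, and gives $\|z\|\ge8$.

The time $a$ and the ends of all subsequent ticks are fresh. This includes a tick in progress at $a$, which ends within $O(\tau^2)$. Between ticks, $g=0$ and $s$ increases by at most $T+O(\tau)$. Hence (7), (8) and (9) give $\chi=1$ outside the ticks.

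For $\theta\in[j+\frac38,j+\frac58]$, we therefore have $\dot\theta\le-1/(2\tau)$ outside the ticks. During a tick, $\theta$ increases by at most $O(\tau^2)\cdot2/\tau=O(\tau)$. Any excess over $j+\frac38$ is removed before the next tick. Thus
$$\theta\le j+\tfrac38+O(\tau)<j+\tfrac12,$$
and no further passage begins.

**Step 5: The times at which the gate is open.** A passage containing time $0$ ends by time $\tau$. By (10), within a further $2\tau$ either $\chi>0$ at a time outside the passages, or a complete passage begins. By (6) or (9), there is a time $a\le4\tau$, not interior to a passage, with $\|z(a)\|\ge4$. At most one passage follows $a$, and Step 3 applies before and after it.

Take the union of $[0,4\tau]$, that passage if it exists, and the ticks after $a$. Call its components *busy intervals*, and the intervals between them *gaps*. Then:

- Each busy interval has length $O(\tau)$.
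- On each gap, $g=0$ and there is no passage.
- Each gap has length at most $T+O(\tau)$.
- Each gap has length $T+O(\tau)$, except possibly the first gap and the two adjacent to the busy interval containing the passage.

Also, every time lies within $T+1$ after time $0$ or a reset, and within $2T+1$ after time $0$ or the end of a complete tick.

**Step 6: The hidden variables stay bounded.** The gate moves $v_i$ toward $x_i$ and $s$ toward $0$. By the spacing of the resets,
$$|v_i(t)|\le|v_i(0)|+r+2,\qquad|s(t)|\le|s(0)|+T+2.$$
Each of the at most two passages increases $\|z\|$ by at most $11$. Outside the passages, $\frac d{dt}\|z\|\le2\tau$ whenever $\|z\|\ge11$. Complete ticks return $\|z\|$ to $10+O(\tau)$. Hence $\|z(t)\|\le\|z(0)\|+34$.

Steps 2 and 4 give $|\theta(t)-\theta(0)|\le2$. Combining these bounds,
$$\|h(t)\|\le\|h(0)\|+C_0.$$
The threshold $R+C_0+1$ is therefore never reached, and Steps 1–6 hold on $[0,\infty)$.

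**Step 7: Proof of (ii).** Let $t_0=0$, and let $t_1<t_2<\cdots$ be the right endpoints of the busy intervals. By Step 5, at most four intervals $[t_k,t_{k+1}]$ are shorter than $T-1$.

If $[t_k,t_{k+1}]$ contains no gap longer than $2\tau$, its length is $O(\tau)$. Take $v_k=[x(t_k)]_r$ and $s_k=0$. The error in (ii) is at most $2\eta+O(\tau)$.

Otherwise take $v_k=[v(t_k)]_r$ and $s_k=\max\{s(t_k),0\}$. By (10), each $t\in[t_k,t_{k+1}]$ lies within $O(\tau)$ of a time $t'$ in the gap with $\chi(t')>0$. On the gap,
$$v(t')=v(t_k)+O(\tau),\qquad s(t')=s(t_k)+t'-t_k+O(\tau).$$
Applying (6) near the two endpoints gives $s_k=s(t_k)+O(\tau)$ and $s_k+t_{k+1}-t_k\le T+2+O(\tau)$. Applying it at $t'$ bounds the error in (ii) by $4\eta+O(\tau)\le5\eta$.

**Step 8: Scaling and size.** Replace $h$ by $(\eta/C_0)h$, let $F$ be the field (5) in these coordinates, and put $\varepsilon=\tau\eta/C_0$. Steps 1, 6 and 7 give (i) and (ii).

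Clipping, minima and maxima are ReLU operations. In particular, $[y]_g=(y+g)_+-(y-g)_+-g$. So (5) requires one evaluation of $\Gamma$, one evaluation of $\rho$, and $O(N+1)$ further neurons. On $|\theta|\le3R$, the function $\rho$ is a rescaled composition of $O(\log R)$ tent maps. This gives the size bound. ∎

### A.3 Construction of the approximants

Let $S$ be well posed. We first remove blow-up by a time change. The function
$$d(u)=\inf_{w\in X}\big(\min\{1,T^*(w)\}+\|u-w\|\big)$$
is continuous, is at most $T^*$, and is positive by lower semicontinuity. Consider the new time
$$\int_0^t\frac{ds}{\min\{1,\ m\,d(S_su)\}}.$$
It is continuous on $\Omega$ and strictly increasing in $t$. It tends to infinity as $t\uparrow T^*(u)$, because $d(S_su)\le T^*(u)-s$. Its inverse in $t$ is therefore jointly continuous, and reparametrization gives a global well-posed semiflow $S^m$.

For large $m$, the denominator equals $1$ on a fixed neighbourhood of any given compact orbit segment. Hence, for $y_m\in X$,
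$$y_m\to p,\quad s_m\to s<T^*(p)\quad\Longrightarrow\quad S^m_{s_m}y_m\to S_sp. \tag{11}$$
If $S$ is global, then $d\equiv1$ and $S^m=S$.

Let $C_m\subset X$ be compact convex sets with $\operatorname{dist}(u,C_m)\to0$ for every $u\in X$. For example, take convex hulls of the initial segments of a dense sequence. Below, $c$ denotes absolute constants, and $m\ge3$.

**Lemma 1.** *There are integers $N_m\ge m$ and encoder–decoder architectures $A_m$ such that every maximal solution of (1) with $\|u(0)\|\le m$ is global, and $x=P_{N_m}u$ has the following properties. First,*
$$\|u(t)-x(t)\|\le3\|u(0)-x(0)\|+c/m\qquad(t\ge0). \tag{12}$$
*Second, $[0,\infty)$ splits into pieces $[t_k,t_{k+1}]$, at most four of which are shorter than $m-1$, and there are $y_k\in X$ such that on the $k$th piece*
$$\|x(t)-S^m_{t-t_k}y_k\|\le\frac cm+\mathbf 1_{\{t-t_k\le1\}}\operatorname{dist}(x(t_k),C_m). \tag{13}$$

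*Proof.* Let $\pi$ be the nearest-point projection onto $C_m$. The set $\{S^m_sy:y\in C_m,\ 0\le s\le m+3\}$ is compact. We can therefore choose $N=N_m\ge m$, $r\ge m$, $Q=[-r,r]^N$ and a Lipschitz map $G:Q\times[0,m+3]\to Q$ with
$$\|G(v,s)-S_s^m\pi v\|\le1/m.$$
Choose $\beta\in(0,1)$ so that $\|S^m_sy-y\|\le1/m$ for $y\in C_m$ and $s\le\beta$. Put
$$\lambda(s)=(1-s/\beta)_+,\qquad\Gamma(v,s)=G(v,s)+\lambda(s)\big(v-G(v,s)\big).$$
Then $\Gamma$ is Lipschitz with values in $Q$, satisfies $\Gamma(v,0)=v$, and
$$\big\|\Gamma(v,s)-S^m_s\pi v-\lambda(s)(v-\pi v)\big\|\le c/m. \tag{14}$$

Apply Proposition 1 with $T=m$ and $\eta=1/(5m\sqrt N)$. Set $w_m=2N+4$, and choose $\varphi_m\in\mathcal F$ with $|\varphi_m+F|_\infty\le\varepsilon$ on
$$B=\{|x|_\infty\le r+2,\ \|h\|\le r+2\}.$$
A solution of (1) with $\|u(0)\|\le m$ cannot reach $\partial B$. Otherwise we could continue it from the first hitting time as an exact trajectory of $F$, contradicting Proposition 1(i). So the solution is global, and Proposition 1 applies to it. Part (i) gives (12), since the coefficients beyond $w_m$ are constant.

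Take $t_k,v_k,s_k$ from part (ii), and let $y_k=S^m_{s_k}\pi v_k$. By (14), the left side of (13) is at most
$$c/m+\lambda(s_k+t-t_k)\,\|v_k-\pi v_k\|.$$
The last term vanishes if $t-t_k>1$ or $s_k\ge\beta$. If $s_k<\beta$, then $x(t_k)$ lies within $c/m$ of $\pi v_k+\lambda(s_k)(v_k-\pi v_k)$. The distance from this point to $C_m$ is exactly $\lambda(s_k)\|v_k-\pi v_k\|$. Since $\lambda$ is nonincreasing, (13) follows. ∎

Appendices A.4 and A.5 use only the conclusions of Lemma 1. There, $m$ may run along any sequence tending to infinity.

### A.4 Proof of Theorem 1

**($\Rightarrow$) Well-posedness implies approximability.** Take $A_m$ from Lemma 1. Solutions exist by Peano's theorem. Let $u_m(0)\to u\in X$ and $t^{(m)}\to t<T^*(u)$, and put $x_m=P_{N_m}u_m$. Then $x_m(0)\to u$, and (12) gives $\sup_{s\ge0}\|u_m(s)-x_m(s)\|\to0$.

For large $m$, at most five pieces begin in $[0,t^{(m)}]$. Truncate the last of them at $t^{(m)}$. Given any subsequence, pass to a further one along which the number of these pieces is constant and their endpoints converge.

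Suppose that the values of $x_m$ at the beginning of one piece converge to $p\in X$. Their distances to $C_m$ tend to zero. By (13) at the beginning of the piece, the corresponding points $y_k$ also converge to $p$. If the length of the piece tends to $\ell<T^*(p)$, then (11) and (13) show that the values at its end converge to $S_\ell p$.

Induction over the pieces, together with the semiflow law, gives $u_m(t^{(m)})\to S_tu$.

**($\Leftarrow$) Approximability implies well-posedness.** Let $(t_j,p_j)\to(t,p)$ in $\Omega$. By Definition 2, applied with the constant initial value $p_j$, there are $m_j\ge j$ and solutions $u_j$ with $u_j(0)=p_j$ and $\|u_j(t_j)-S_{t_j}p_j\|\le1/j$. Definition 2 also gives $u_j(t_j)\to S_tp$. Hence $S_{t_j}p_j\to S_tp$. ∎

### A.5 Proof of Theorem 2 and Corollary 1

**Lemma 2.** *Let $S$ have a global attractor $\mathcal A$, and let $A_m$ be as in Lemma 1. Let $u_m$ solve (1) with $u_m(0)$ in a compact set $K\subset X$, and let $t^{(m)}\ge0$ be arbitrary. Then a subsequence of $u_m(t^{(m)})$ converges to a point of $X$. If $t^{(m)}\to\infty$, this point can be taken in $\mathcal A$.*

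*Proof.* We may assume that $u_m(0)$ converges. By (12), it suffices to consider $x_m$.

Divide $[0,t^{(m)}]$ into blocks. The last piece, truncated at $t^{(m)}$, is one block. Each earlier piece shorter than $m-1$ is a block. Each maximal run of the remaining pieces is a block. There are at most ten blocks. Passing to a subsequence, their number and types are constant, and their lengths converge in $[0,\infty]$.

Suppose that the values at the beginning of a block converge to $p\in X$.

*Case (A): a single piece.* As in A.4, the points $y_k$ converge to $p$. If the length tends to $\ell<\infty$, the end values converge to $S_\ell p$. If it tends to infinity, their distance to $\mathcal A$ tends to zero, by (13) and the attraction of bounded sets.

*Case (B): a run of long pieces.* Put
$$a_m=\sup\{\operatorname{dist}(S_sy,\mathcal A):s\ge m-1,\ y\in X,\ \operatorname{dist}(y,\mathcal A)\le3\},$$
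so that $a_m\to0$. By compactness, also $\sup_{y\in\mathcal A}\operatorname{dist}(y,C_m)\to0$.

Let $m$ be large, and suppose a long piece begins within distance $1$ of $\mathcal A$. Then (13) at its beginning gives $\operatorname{dist}(y_k,\mathcal A)\le3$. At its end the indicator in (13) vanishes. The piece therefore ends within $a_m+c/m\le1$ of $\mathcal A$.

By Case (A), the first piece of the run ends at distance $o(1)$ from $\mathcal A$. By induction, so does the whole run, regardless of its number of pieces.

In both cases a subsequence of the end values converges in $X$, and we proceed to the next block. If $t^{(m)}\to\infty$, some block has length tending to infinity. The limit at its end lies in $\mathcal A$, and so do all later limits, since $\mathcal A$ is invariant. ∎

*Proof of Theorem 2.* Statement (3) follows at once from Lemma 2.

Suppose that (2) fails along solutions $u_m$, times $t^{(m)}$ and $s_m\to s\in[0,T]$. By Lemma 2, we may assume that $u_m(t^{(m)})\to p\in X$. The shifted curves $u_m(t^{(m)}+\cdot)$ also solve (1). Hence $u_m(t^{(m)}+s_m)\to S_sp$ by A.4. By continuity, $S_{s_m}\Pi u_m(t^{(m)})\to S_sp$ as well. This is a contradiction. ∎

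*Proof of Corollary 1.* Each set $u_m([0,\ell_m])$ is compact, and their union is relatively compact by Lemma 2. So the measures are tight. By (3), any limit point $\mu$ is supported on $\mathcal A$.

For bounded Lipschitz $f$ and $s\ge0$, statement (2) gives
$$\int f\circ S_s\circ\Pi\,d\mu_m=\frac1{\ell_m}\int_0^{\ell_m}f(u_m(t+s))\,dt+o(1)=\int f\,d\mu_m+o(1).$$
Since $f\circ S_s\circ\Pi$ is bounded and continuous, $\int f\circ S_s\,d\mu=\int f\,d\mu$. ∎

### A.6 Proof of Corollary 2 and Theorem 3

*Proof of Corollary 2.* Use $G=G_m$ in the proof of Lemma 1. Multiplication on $[-2r,2r]^2$ can be approximated within $\eta$ by a ReLU network with $O(\log(r/\eta))$ neurons [23, Prop. 3]. Replace the $N$ products in the definition of $\Gamma$ by such networks, and clip the result to $Q$.

Then $|\Gamma(v,0)-v|_\infty\le\eta$, and (14) still holds. By Proposition 1, we can take $\varphi_m=-F$ on $B$, with the stated number of neurons. The conclusions of Lemma 1 hold, so A.4 and A.5 apply. ∎

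*Proof of Theorem 3.* Let $(a_i,b_i)_{i\ge1}$ be dense in $\operatorname{gph}A$. If the graph is empty, omit the points $p_i$ below. In the proof of Lemma 1, take $N$ and $r$ so large that, for $i\le m$,
$$\|a_i-P_Na_i\|+\|b_i-P_Nb_i\|\le1/m,\qquad\|a_i\|+1\le r.$$

**Step 1: The modified field.** Let $Y$ be the field on $\mathbb R^4$ given by Proposition 1 with $N=0$ and the same $r,T,\eta$. Since $Y$ has no zeros, we can multiply it by a constant so that $\|Y(\zeta)\|\ge m$ for $\|\zeta\|\le r+2$. This only rescales time, so property (i) persists.

Work on $B'=B\times\{\|\zeta\|\le r+2\}\subset\mathbb R^{2N+8}$. Choose distinct points $p_1,\dots,p_m$, with $p_i$ within $1/m$ of $(P_Na_i,0,0)$. For small $\delta<1/m$, let $U_i$ and $V_i$ be the balls about $p_i$ of radii $\delta$ and $\delta/2$. Define a continuous field $\widehat F=(\widehat F_1,\alpha Y)$ as follows.

- The component $\widehat F_1$ equals $F$ outside the $U_i$ and $(-P_Nb_i,0)$ on $V_i$. On $U_i\setminus V_i$ it is a convex combination of the two.
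- The function $\alpha$ takes values in $[\alpha_0,1]$, where $\alpha_0=1/(m\max_{B'}\|Y\|)$. It equals $1$ outside the $V_i$, and $\alpha(p_i)=\alpha_0$.

Choose $\varphi_m\in\mathcal F$ with $\|\varphi_m+\widehat F\|\le\delta$ on $B'$.

**Step 2: The conclusions of Lemma 1 persist.** In this step $m$ is fixed, and constants are independent of $\delta$.

On a fixed ball about $p_i$, the linear functional $\langle\zeta,Y(p_i)\rangle$ increases along solutions at a rate bounded below by a positive constant, provided $\delta$ is small. So each visit to that ball spends time $O(\delta)$ in $U_i$. Speeds in $B'$ are bounded, so only $O(1)$ visits per unit time reach $U_i$.

Thus, while it remains in $B'$, a solution $w=(x,h,\zeta)$ satisfies
$$\dot w=(F,Y)(w)+e(t),\qquad\sup_t\int_t^{t+1}\|e\|=O(\delta).$$
If it reaches $\partial B'$, continue it with $e=0$. Let $\dot q=e-q$ and $q(0)=0$, so that $\sup_t\|q(t)\|=O(\delta)$. Since $(F,Y)$ is Lipschitz, $w-q$ solves the equation of $(F,Y)$ with a pointwise error $O(\delta)$.

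For small $\delta$, Proposition 1 applies to both components of $w-q$. Hence $w$ never reaches $\partial B'$, and (12) and (13) follow as before. Appendices A.4 and A.5 therefore apply to the modified sequence.

**Step 3: Inner limit condition.** For $i\le m$, the point $(p_i,A_m(p_i))$ lies within $c/m$ of $(a_i,b_i)$. By density, the distance from each point of $\operatorname{gph}A$ to $\operatorname{gph}A_m$ tends to zero.

**Step 4: Outer limit condition.** Suppose that $u_m\to u$ and $A_m(u_m)\to y$ along a subsequence. For large $m$, we have $E_mu_m\in B'$. On $B'\setminus\bigcup_iV_i$, we have $\|\varphi_m\|\ge m-1$. So eventually $E_mu_m\in V_{i(m)}$ for some $i(m)\le m$, and
$$\|P_{N_m}u_m-a_{i(m)}\|+\|P_{N_m}A_m(u_m)-b_{i(m)}\|\le c/m.$$
Hence $(a_{i(m)},b_{i(m)})\to(u,y)$. Since $A$ is closed, $(u,y)\in\operatorname{gph}A$. ∎
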